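\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rs}{\mathcal{R}^*}
\newcommand{\Ro}{\mathcal{R}_{\rm o}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\ov}{\mathbf{o}}

\begin{document}

\title{Cascaded Coded Distributed Computing with Arbitrary Map Functions: The Per-Node Load Region of a Shared Link Within a Factor of Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded coded distributed computing (CDC), the requests of different nodes overlap. We study networks in which every node has its own storage, its own transmission budget and its own arbitrary Map function, so that requests may be dependent in any way. The nodes share one broadcast link. The files are i.i.d.\ over a finite alphabet, are stored uncoded, and may be arbitrarily many. Each node must recover the value of its Map function on every file.

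For this model we give a single-letter outer bound on the region of feasible per-node storage sizes and per-node loads. It holds for all file mappings and all shuffles, including nonlinear and interactive ones. Every point of the bound is achieved without interaction, and with no extra storage, when each node's load is tripled. The total load need only be doubled, up to the entropy of the largest request. Alternatively, every node can keep its load if a total of $s$ extra copies of the library is stored, where $s$ generalizes the number of nodes per Reduce function. This determines the minimum computation load under arbitrary per-node budgets to within $s+1$, for any number of nodes. The converse reveals the files in a random order chosen so that the information carried by the shuffle about each file is nonincreasing along the order.
\end{abstract}

\section{Introduction}

Coded distributed computing (CDC) \cite{li} maps each input file at several nodes, so that one transmission in the Shuffle phase of MapReduce can serve several receivers. In \emph{cascaded} CDC, each Reduce function is also computed at $s$ nodes. Li \emph{et al.} \cite{li} found the optimal communication load at computation load $r$ for a fully symmetric function assignment. Woolsey, Chen and Ji \cite{woolsey} showed that another assignment can do better, and gave the first cascaded design for heterogeneous networks. Their hypercuboid shuffle is within a factor $8/3$ of the best shuffle for the same file mapping and function assignment. Later designs \cite{cheng,zhang} need fewer files on homogeneous networks.

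Nodes can differ in storage, in computing power and in communication capability \cite{woolsey}, and the known limits cover only parts of this range. For $s=1$, the optimal load is known for three nodes with unequal storage \cite{kiamari}. Per-node transmission budgets were treated in \cite{shakya} for two nodes, three nodes and certain larger cases. Xu and Tao \cite{xu} gave a scheme for $s=1$ and arbitrary storage, and compared it with the optimum of a homogeneous network. Wang and Wu \cite{wangwu} allow overlapping assignments and give sufficient conditions for optimality when the file mapping is preset.

These converses take the intermediate values (IVs) to be independent. IVs computed from the same file need not be independent, and linear dependence among them is known to reduce the load \cite{horii}. The overlap in cascaded CDC is itself one kind of dependence between requests. For general dependence and fixed side information, even the two-receiver broadcast problem is not determined by the entropies of the variables involved \cite{sun}.

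In this paper, we ask which storage sizes and transmission budgets allow a given job to be completed, when both the file mapping and the shuffle may be optimized.

\emph{Contributions:} We work with one shared link, arbitrarily many i.i.d.\ files stored uncoded, and nodes that must recover their requested IVs. The number of nodes, the Map functions and the function assignment are arbitrary.
\begin{itemize}
\item We characterize the region of per-node storage sizes and per-node loads within a factor $3$ in each load and with no loss in storage (Theorem~\ref{th:main}). In particular, interaction saves at most this factor. The gap in total load tends to at most $2$ when each request is small compared with that load.
\item We give an explicit region that has no loss in any load and is within $s$ copies of the library in total storage (Theorem~\ref{th:add}). It solves the minimum computation load problem of \cite{shakya} to within $s+1$ for every number of nodes (Corollary~\ref{cor:r}).
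\item For $r>1$, one file mapping that depends only on the storage sizes is within a factor $3+\frac{2}{r-1}$ of the optimal total load for all jobs at once (Theorem~\ref{th:sum}).
\end{itemize}

The achievable scheme combines known parts. Independent placement with zero-padded XORs comes from coded caching \cite{man,wang}, and Xu and Tao \cite{xu} used it in CDC with a designated sender for each file. Gray--Wyner coding \cite{gw} was applied to caching in \cite{wlg,hassanzadeh}. The main new step is the converse, which extracts the parameters of such a scheme from an arbitrary protocol. Submodularity of entropy is a standard tool in index coding \cite{bkl}, and the vector selected in our converse is Fujishige's minimum-norm base \cite{fujishige} of an entropy polymatroid.

Section~\ref{sec:model} defines the model and Section~\ref{sec:scheme} describes the scheme. Section~\ref{sec:results} states the results, Section~\ref{sec:disc} relates them to earlier designs, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

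\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and $(x)^+=\max\{x,0\}$. For $\Pc\subseteq[N]$, we let $\Pc^c=[N]\setminus\Pc$ and $w_\Pc=(w_n)_{n\in\Pc}$. All random variables have finite alphabets. A fraction with numerator zero is read as zero.

\section{Network Model and Problem Formulation}
\label{sec:model}

There are $K$ nodes and $N$ files $w_1,\ldots,w_N$, which are independent copies of a random variable $w$ with alphabet $\Omega$. Node $k$ has a Map function $g_k$ on $\Omega$, and its Reduce phase needs $y_{k,n}=g_k(w_n)$ for every $n\in[N]$. We call $(w,g_1,\ldots,g_K)$ a \emph{job} and write
\[
y_k=g_k(w),\qquad \beta_k=H(y_k),\qquad \beta_{\max}=\max_k\beta_k .
\]

In the \emph{standard job} of \cite{li,woolsey}, $w=(v_1,\ldots,v_Q)$ consists of $Q$ independent uniform IVs of $T$ bits each. Node $k$ is assigned the functions in $\Wc_k\subseteq[Q]$, so $y_k=(v_q)_{q\in\Wc_k}$. For this job we measure information in units of $QT$ bits. Then $\beta_k=|\Wc_k|/Q$, and loads have their usual normalization.

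A scheme first chooses a file mapping $\Mc_1,\ldots,\Mc_K\subseteq[N]$ with union $[N]$, without seeing the contents of the files. Node $k$ stores $w_{\Mc_k}$. The Shuffle phase is a finite sequence $X=(X_1,X_2,\ldots)$ of messages heard by all nodes. The sender $k_t$ and the length of $X_t$ are fixed in advance, and $X_t$ is any function of $w_{\Mc_{k_t}}$ and the earlier messages $X_{<t}$. Finally, node $k$ estimates $(y_{k,n})_{n\in[N]}$ from $X$ and $w_{\Mc_k}$.

\begin{defn}
A pair $(\av,\Lv)\in[0,1]^K\times[0,\infty)^K$ is \emph{feasible} if, for every $\epsilon>0$, there are $N$ and a scheme in which each node $k$ stores at most $(\alpha_k+\epsilon)N$ files and sends at most $(L_k+\epsilon)N$ bits, and all estimates are correct with probability at least $1-\epsilon$. The set of feasible pairs, which is closed, is denoted by $\Rs$.
\end{defn}

The computation load is $r=\sum_k\alpha_k$, and the total communication load is $L=\sum_kL_k$. We write $L^*(\av)$ for the infimum of $L$ given $\av$, and $r^*(\Lv)$ for the infimum of $r$ given $\Lv$.

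\begin{defn}
The \emph{cascade factor} of a job is the least $s\ge0$ such that
\begin{equation}\label{eq:s}
\sum_{k=1}^K I(U;y_k)\le s\,I(U;w)
\end{equation}
for every $U$ jointly distributed with $w$.
\end{defn}

Always $s\le K$. For the standard job, independence of the IVs gives
\begin{equation}\label{eq:std}
I(U;y_k)\le\sum_{q\in\Wc_k}I(U;v_q|v_1,\ldots,v_{q-1}).
\end{equation}
Summing over $k$, and testing $U=v_q$, shows that $s$ is the largest number of nodes assigned the same function. It therefore agrees with the $s$ of \cite{li,woolsey}.

\section{Two-Layer Approach for Cascaded CDC}
\label{sec:scheme}

The scheme broadcasts a common description of each file and delivers the rest of each request by XOR multicasts. We begin with an example.

\subsection{A $4$-Node Heterogeneous Example}

\begin{example}
Let $w=(a,b,c)$ be three independent uniform bits. Node $1$ stores every file. Nodes $2$ and $3$ each store half of the files and request $(a,c)$ and $(b,c)$, respectively. Node $4$ stores nothing and requests $c$.

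Split the files into four equal cells $\emptyset,\{2\},\{3\},\{2,3\}$, each named by the nodes other than node $1$ that store it. In the first layer, node $1$ broadcasts $c$ for every file. In the second layer, it sends $a_\emptyset$, $b_\emptyset$ and $a_{\{3\}}\oplus b_{\{2\}}$, where the subscript indicates the cell. All requests are met with $1+\frac34$ bits per file.
\end{example}

\subsection{General Achievable Scheme}

We use the direct part of the Gray--Wyner theorem \cite{gw}, with $K$ receivers.

\begin{lemma}\label{lem:gw}
Let $U$ be jointly distributed with $w$, and let $\epsilon>0$. For all large $n$, a deterministic encoder maps $n$ files to a common message of at most $n(I(U;w)+\epsilon)$ bits and $K$ private messages, the $k$-th of at most $n(H(y_k|U)+\epsilon)$ bits. With probability at least $1-\epsilon$, every node $k$ recovers its $n$ values of $y_k$ from the common message and the $k$-th private message.
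\end{lemma}

The usual proof applies for any $K$. The common message names a $U$-codeword jointly typical with the files, which exists with high probability by the covering lemma \cite{egk}. The $k$-th private message is the index of the $y_k$-sequence among those jointly typical with that codeword.

{\bf Batches and Owners}: The files are divided into finitely many batches. Batch $b$ holds a fraction $\pi_b$ of the files and has an \emph{owner} $j_b\in[K]$, an auxiliary variable $U_b$ jointly distributed with $w$, and a multicast rate $\theta_b\ge0$. Node $k$ stores a fraction $p_{k,b}\in[0,1]$ of the batch. We require
\begin{equation}\label{eq:design}
p_{j_b,b}=1,\qquad (1-p_{k,b})\,H(y_k|U_b)\le\theta_b\,p_{k,b}\quad\text{for all }k.
\end{equation}

{\bf File Mapping}: For $\Sc\subseteq[K]\setminus\{j_b\}$, let
\[
\mu_b(\Sc)=\prod_{k\in\Sc}p_{k,b}\prod_{k\notin\Sc\cup\{j_b\}}(1-p_{k,b}).
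\]
The cell $(b,\Sc)$ has $\lfloor N\pi_b\mu_b(\Sc)\rfloor$ files and is stored at the nodes in $\Sc\cup\{j_b\}$. The files left over by rounding are stored at every node.

{\bf Map Phase}: Every node that stores cell $(b,\Sc)$ applies to it the same encoder from Lemma~\ref{lem:gw}, with $U=U_b$. This gives a common message $C_{b,\Sc}$ and private messages $V^k_{b,\Sc}$ for $k\in[K]$. Empty cells give empty messages.

{\bf Two-Layer Shuffle Phase}: The owner $j_b$ broadcasts every $C_{b,\Sc}$. Then, for each nonempty $\Sc\subseteq[K]\setminus\{j_b\}$, it broadcasts
\begin{equation}\label{eq:xor}
\bigoplus_{k\in\Sc}V^k_{b,\Sc\setminus\{k\}},
\end{equation}
with shorter terms padded by zeros. No message depends on an earlier one.

{\bf Reduce Phase}: Node $k$ extracts its private messages from (\ref{eq:xor}) and combines them with the common messages to decode its request on each cell that it does not store.

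\section{Achievable Communication Load and Optimality}
\label{sec:results}

All statements refer to the model of Section~\ref{sec:model} and hold for every $K$ and every job.

\subsection{Achievable Communication Load}

\begin{theorem}\label{th:ach}
For any parameters satisfying (\ref{eq:design}), the two-layer scheme makes the following pair feasible:
\begin{equation}\label{eq:ach}
\alpha_k=\sum_b\pi_bp_{k,b},\qquad L_k=\sum_{b:\,j_b=k}\pi_b\big(I(U_b;w)+\theta_b\big),\qquad k\in[K].
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

We say that the scheme \emph{achieves} a pair if that pair is a limit of pairs that are coordinatewise at least (\ref{eq:ach}).

\subsection{Optimality}

\begin{defn}
A \emph{certificate} for $(\av,\Lv)$ is a finite family $(\pi_b,j_b,U_b,\lambda_b)$ in which $(\pi_b)$ is a probability vector, $j_b\in[K]$, $\lambda_b\ge I(U_b;w)$, and for every $k$,
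\begin{align}
\alpha_k&\ge\sum_{b:\,j_b=k}\pi_b+\sum_{b:\,j_b\ne k}\pi_b\,\frac{H(y_k|U_b)}{\beta_k+\lambda_b},\label{eq:oa}\\
L_k&\ge\sum_{b:\,j_b=k}\pi_b\lambda_b.\label{eq:oL}
\end{align}
The closure of the set of pairs that have a certificate is denoted by $\Ro$.
\end{defn}

This is a single-letter region. By Carath\'eodory's theorem $2K+1$ indices $b$ suffice, and by the support lemma \cite[App.~C]{egk} each $U_b$ needs at most $|\Omega|+K$ values. Our main result is the following.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(a)] $\Rs\subseteq\Ro$.
\item[(b)] For every $(\av,\Lv)\in\Ro$, the two-layer scheme achieves a pair $(\av,\Lv')$ with
\begin{equation}\label{eq:three}
L_k'\le3L_k\ \text{ for all }k,\qquad \sum_kL_k'\le2\sum_kL_k+\beta_{\max}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:main} replaces any protocol by a two-layer scheme in which each node keeps its request and its storage size. A node with zero load keeps zero load. Hence the factor $3$ also applies to any nonnegative weighted sum of the loads, such as the shuffle time when nodes transmit at different rates. It continues to apply when the function assignment is optimized over any admissible family.
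\end{remark}

The next theorem puts the whole gap into storage. For a probability vector $\ov$ on $[K]$, define
\begin{equation}\label{eq:ahat}
\hat\alpha_k(\ov,\Lv)=o_k+\sum_{j\ne k}\frac{o_j^2\beta_k}{o_j\beta_k+L_j}.
\end{equation}

\begin{theorem}\label{th:add}
The pair $(\hat{\av}(\ov,\Lv),\Lv)$ is feasible for all $\ov$ and $\Lv$. Conversely, if $(\av,\Lv)$ is feasible and the job has cascade factor $s$, then for some $\ov$,
\begin{equation}\label{eq:add}
\sum_{k=1}^K\big(\hat\alpha_k(\ov,\Lv)-\alpha_k\big)^+\le s .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:r}
For any budgets $\Lv$ with sum $L>0$,
\begin{equation}\label{eq:r}
\sum_{k=1}^K\frac{\beta_k}{\beta_k+L}-s\;\le\;r^*(\Lv)\;\le\;\sum_{k=1}^K\frac{\beta_k}{\beta_k+L}+1 .
\end{equation}
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{th:add} and Corollary~\ref{cor:r} are proved in Appendix~\ref{app:add}.
\end{IEEEproof}

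For $s=1$, (\ref{eq:add}) locates the region to within one copy of the library, shared among all $K$ nodes. The two sides of (\ref{eq:r}) have ratio tending to $1$ whenever $r^*(\Lv)/(s+1)\to\infty$.

For the total load, one auxiliary variable is enough. Let $\Gamma(\av)$ be the infimum of the numbers $x\ge0$ for which some $U$ satisfies
\begin{equation}\label{eq:gamma}
I(U;w)\le x,\qquad(1-\alpha_k)H(y_k|U)\le2\alpha_kx\quad\text{for all }k.
\end{equation}

\begin{theorem}\label{th:sum}
If $r=\sum_k\alpha_k>1$, then
\[
\Gamma(\av)\le L^*(\av)\le\Big(3+\frac{2}{r-1}\Big)\Gamma(\av).
\]
The upper bound is achieved with a file mapping that does not depend on the job. The lower bound holds even if $X$ may be any function of all the files.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sum}.
\end{IEEEproof}

\subsection{Optimality Example}

The converse in \cite{woolsey} orders the nodes. Ours orders the files and charges each file with the information that $X$ carries about it, given the earlier files. The proof needs the charges to be nonincreasing along the order. Since the charges themselves depend on the order, the order may have to be random.

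\begin{example}
Let $N=2$, and let $w_n=(a_n,b_n)$ be two independent uniform bits. Node $1$ stores $w_1$ and requests $a$. Node $2$ stores $w_2$ and requests $b$. Node $3$ stores both files and sends $X=b_1\oplus a_2$.

In either order, the first file is charged $0$ and the second is charged $1$, so the charges increase. Under a uniformly random order, both mean charges are $\lambda_n=\frac12$. Let $U_n$ consist of the order, $X$, and the files before file $n$. Then $U_1$ reveals $b_1$ with probability $\frac12$, and $U_2$ reveals $a_2$ with probability $\frac12$. Take each file as a batch owned by node $3$. For node $1$, the right side of (\ref{eq:oa}) is
\[
\frac12\cdot\frac{1}{1+1/2}+\frac12\cdot\frac{1/2}{1+1/2}=\frac12,
\]
which is exactly its storage.
\end{example}

\section{Discussions}
\label{sec:disc}

Summing (\ref{eq:oa}) over the nodes gives a simple bound that can be compared with known designs.

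\begin{corollary}\label{cor:sum}
If $\beta_{\max}>0$, every feasible pair satisfies
\begin{equation}\label{eq:li}
L\ge\frac{\sum_k\beta_k-r\beta_{\max}}{r+s-1}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

For standard jobs without interaction, (\ref{eq:li}) can also be obtained from the counting bound of \cite{li} by convexity.

\subsection{Homogeneous Cascaded CDC}

For the standard job with $s=1$ and $\beta_k=1/K$, (\ref{eq:li}) reads $L\ge\frac1r-\frac1K$. This is the optimal load of \cite{li} at integer $r$, so $\Ro$ is exact at these points.

The constant $s$ in (\ref{eq:add}) cannot be lowered. Fix positive integers $r$ and $s$. The scheme of \cite{li} has $\alpha_k=r/K$, $\beta_k=\beta=s/K$ and $L\le s/(r+s-1)$. By the Cauchy--Schwarz inequality, every $\ov$ satisfies
\[
\sum_k\hat\alpha_k(\ov,\Lv)\ge1+\frac{(K-1)\beta}{\beta+L}\ge r+s-o(1)\qquad\text{as }K\to\infty .
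\]

\subsection{Heterogeneous Cascaded CDC}

A hypercuboid of \cite{woolsey} with shortest side $m\ge2$ has $r=s$ and load below $r/(2r-1)$. Consider any competing design for a standard job with the same $r$, with $r$ nodes per function, and with at most a fraction $1/m$ of the functions at each node. By (\ref{eq:li}), its load is at least $(1-\frac1m)\,r/(2r-1)$. The hypercuboid is thus within a factor $m/(m-1)\le2$ of all such designs, whatever their file mappings and function assignments.

For a standard job on any network, $\Ro$ can be evaluated by linear programming. Given $U$, put $c_q=Q\,I(U;v_q|v_1,\ldots,v_{q-1})\in[0,1]$. By the chain rule and (\ref{eq:std}),
\[
I(U;w)=\frac1Q\sum_qc_q,\qquad H(y_k|U)\ge\frac1Q\sum_{q\in\Wc_k}(1-c_q).
\]
Equality holds if $U$ reveals each $v_q$ independently with probability $c_q$, so these variables suffice. We may take $\lambda_b\le1$, since $U_b=w$ is allowed at $\lambda_b=1$. Rounding each $\lambda_b$ up to a multiple of $1/D$, for an integer $D$, adds at most $1/D$ to the total load. For fixed $j_b$ and $\lambda_b$, all constraints are linear in $\pi_b$ and $\pi_bc_{b,q}$, so indices with the same $(j_b,\lambda_b)$ can be merged. The resulting program has $K(D+1)(Q+1)$ variables.

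\section{Conclusion}
\label{sec:concl}

For i.i.d.\ files stored uncoded at nodes on a shared link, we characterized the storage--communication region of CDC with arbitrary Map functions. The gap is at most a factor $3$ in each node's load, or alternatively $s$ copies of the library in total storage. We do not claim that the factor $3$ is the best possible. The scheme uses up to $2^{K-1}$ cells per batch, so it does not keep the small number of files of the designs in \cite{woolsey,cheng,zhang}. The model also excludes savings from combining IVs of different files before the Reduce phase.

\appendices

\section{Proof of Theorem \ref{th:ach}}
\label{app:ach}

For $k\ne j_b$ we have $\sum_{\Sc\ni k}\mu_b(\Sc)=p_{k,b}$. The number of leftover files is at most the number of cells, which does not depend on $N$. Hence node $k$ stores at most $N\alpha_k+O(1)$ files.

Suppose that node $k$ does not store cell $(b,\Sc')$, and let $\Sc=\Sc'\cup\{k\}$. For each $k'\in\Sc'$, node $k$ stores cell $(b,\Sc\setminus\{k'\})$ and can compute the term of (\ref{eq:xor}) indexed by $k'$. It therefore obtains $V^k_{b,\Sc'}$. It also hears $C_{b,\Sc'}$. By Lemma~\ref{lem:gw}, the total error probability is at most $\epsilon$ times the number of cells when $N$ is large.

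The common messages of batch $b$ take at most $N\pi_b(I(U_b;w)+\epsilon)$ bits. For $k\in\Sc$, the products $\mu_b(\Sc\setminus\{k\})$ and $\mu_b(\Sc)$ differ only in the factor for $k$. So (\ref{eq:design}) gives
\[
\mu_b(\Sc\setminus\{k\})\,H(y_k|U_b)\le\theta_b\,\mu_b(\Sc).
\]
Thus (\ref{eq:xor}) has at most $N\pi_b(\theta_b\mu_b(\Sc)+\epsilon)$ bits, and the sum over $\Sc$ is at most $N\pi_b(\theta_b+2^{K-1}\epsilon)$. Since $\epsilon$ is arbitrary, the pair (\ref{eq:ach}) is feasible.

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

\subsection{A Self-Consistent Order of the Files}

Let $(\av,\Lv)$ be feasible. Fix $0<\epsilon\le\frac12$ and a scheme as in Definition~1. By Fano's inequality,
\begin{equation}\label{eq:fano}
H(y_{k,n}|X,w_{\Mc_k})\le\delta:=h_2(\epsilon)+\epsilon\log|\Omega|
\end{equation}
for all $k$ and $n$, where $h_2$ is the binary entropy. The files are independent, so for disjoint $A,B,C\subseteq[N]$,
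\begin{equation}\label{eq:mono}
I(X;w_B|w_{A\cup C})-I(X;w_B|w_A)=I(w_B;w_C|X,w_A)\ge0 .
\end{equation}

For an order $\sigma$ of $[N]$, let $\sigma(n)$ be the set of files that precede $n$, and put
\[
\lambda_n^\sigma=I(X;w_n|w_{\sigma(n)}).
\]

\begin{lemma}\label{lem:order}
There is a distribution on orders such that the means $\lambda_n=\mathbb{E}\,\lambda_n^\sigma$ are nonincreasing along every order in its support.
\end{lemma}
\begin{IEEEproof}
Let $\lambda$ be the point of least Euclidean norm in the convex hull of the vectors $\lambda^\sigma$. An \emph{inversion} of $\sigma$ is a pair $(n,n')$ such that $n$ precedes $n'$ and $\lambda_n<\lambda_{n'}$. Among the distributions with mean $\lambda$, choose one with the least expected number of inversions.

Suppose that an order $\sigma$ in its support has an inversion. Then it has one with $n$ immediately before $n'$. Let $\sigma'$ be obtained by exchanging these two files. By (\ref{eq:mono}),
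\[
\lambda_n^{\sigma'}=\lambda_n^\sigma+\Delta,\qquad\lambda_{n'}^{\sigma'}=\lambda_{n'}^\sigma-\Delta,\qquad\Delta=I(w_n;w_{n'}|X,w_{\sigma(n)})\ge0,
\]
and the other coordinates do not change. Move a small probability $\eta>0$ from $\sigma$ to $\sigma'$. If $\Delta>0$, the squared norm of the mean changes by $2\eta\Delta(\lambda_n-\lambda_{n'})+2\eta^2\Delta^2<0$. If $\Delta=0$, the mean is unchanged and the expected number of inversions decreases. Both cases contradict our choice.
\end{IEEEproof}

Draw $\sigma$ from this distribution, independently of the files, and define
\[
U_n=(\sigma,X,w_{\sigma(n)}),\qquad d_{k,n}=H(y_{k,n}|U_n)\le\beta_k .
\]
Then $I(U_n;w_n)=\lambda_n$. For any $\Fc\subseteq[N]$, (\ref{eq:mono}) and the chain rule give
\begin{equation}\label{eq:sub}
\sum_{n\in\Fc}\lambda_n\le\mathbb{E}_\sigma\sum_{n\in\Fc}I(X;w_n|w_{\sigma(n)\cup\Fc^c})=H(X|w_{\Fc^c}).
\end{equation}

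Let $\ell_1<\cdots<\ell_m$ be the distinct values of the $\lambda_n$. Put $\Pc_0=\emptyset$ and $\Pc_i=\{n:\lambda_n\le\ell_i\}$, so that $\Pc_m=[N]$. By Lemma~\ref{lem:order}, each $\Pc_i$ is a final segment of every order in the support.

\begin{lemma}\label{lem:balance}
For every node $k$ and every $\Pc\in\{\Pc_1,\ldots,\Pc_m\}$,
\begin{equation}\label{eq:balance}
\sum_{n\in\Pc\setminus\Mc_k}d_{k,n}+I(X;w_{\Pc\cap\Mc_k}|w_{\Pc^c})\le\sum_{n\in\Pc\cap\Mc_k}\lambda_n+N\delta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix an order $\sigma$ in the support and write $\Mc=\Mc_k$. Since $\Pc$ is a final segment of $\sigma$, the chain rule gives
\begin{align*}
|\Pc\cap\Mc|\,H(w)-I(X;w_{\Pc\cap\Mc}|w_{\Pc^c})&=H(w_\Mc|X,w_{\Pc^c})\\
&=I(w_\Mc;w_\Pc|X,w_{\Pc^c})\\
&=\sum_{n\in\Pc}I(w_\Mc;w_n|X,w_{\sigma(n)}).
\end{align*}
For $n\in\Mc$, the summand equals $H(w_n|X,w_{\sigma(n)})=H(w)-\lambda_n^\sigma$. For $n\notin\Mc$, it is at least $I(w_\Mc;y_{k,n}|X,w_{\sigma(n)})$, which is at least $H(y_{k,n}|X,w_{\sigma(n)})-\delta$ by (\ref{eq:fano}). Cancel $|\Pc\cap\Mc|H(w)$ and average over $\sigma$.
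\end{IEEEproof}

We will combine these inequalities by partial summation. If $\sum_{n\in\Pc_i}a_n\le N\delta$ for all $i$, and $\phi\ge0$ is nonincreasing on $[0,\infty)$, then
\begin{equation}\label{eq:abel}
\sum_n\phi(\lambda_n)a_n=\sum_{i=1}^m\big(\phi(\ell_i)-\phi(\ell_{i+1})\big)\sum_{n\in\Pc_i}a_n\le N\delta\,\phi(0),
\end{equation}
where $\phi(\ell_{m+1})$ is read as $0$. So far, the only property of the shuffle that we have used is that $X$ is a function of the files satisfying (\ref{eq:fano}).

\subsection{Choosing the Owners}

We next divide each file among the nodes that store it, in a way that respects what those nodes transmitted.

\begin{lemma}\label{lem:owner}
There are numbers $o_{k,n}\ge0$ with $\sum_ko_{k,n}=1$, and with $o_{k,n}=0$ for $n\notin\Mc_k$, such that for every $k$ and every $\Pc\in\{\Pc_1,\ldots,\Pc_m\}$,
\[
\sum_{n\in\Pc}o_{k,n}\lambda_n\le\min\big\{I(X;w_{\Pc\cap\Mc_k}|w_{\Pc^c}),\ N(L_k+\epsilon)\big\}.
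\]
\end{lemma}
\begin{IEEEproof}
For $\Fc\subseteq[N]$, define
\[
h_k(\Fc)=\sum_{t:\,k_t=k}H(X_t|X_{<t},w_{\Mc_k\setminus\Fc}).
\]
This function is nondecreasing in $\Fc$, depends only on $\Fc\cap\Mc_k$, and vanishes at $\emptyset$. It is at most $N(L_k+\epsilon)$. When $k_t=k$, the message $X_t$ is a function of $X_{<t}$ and $w_{\Mc_k}$, so its term equals $I(X_t;w_{\Fc\cap\Mc_k}|X_{<t},w_{\Mc_k\setminus\Fc})$. The chain rule and (\ref{eq:mono}) then give
\[
h_k(\Fc)\le I(X;w_{\Fc\cap\Mc_k}|w_{\Mc_k\setminus\Fc})\le I(X;w_{\Fc\cap\Mc_k}|w_{\Fc^c}).
\]
It is therefore enough to obtain $\sum_{n\in\Pc_i}o_{k,n}\lambda_n\le h_k(\Pc_i)$ for all $k$ and $i$. Since $\Mc_k\setminus\Fc\subseteq\Fc^c$, (\ref{eq:sub}) yields
\begin{equation}\label{eq:hall}
\sum_{n\in\Fc}\lambda_n\le\sum_tH(X_t|X_{<t},w_{\Fc^c})\le\sum_kh_k(\Fc).
\end{equation}

Consider the following transportation problem. File $n$ has mass $\lambda_n$. Bin $(k,i)$ has capacity $h_k(\Pc_i)-h_k(\Pc_{i-1})\ge0$. File $n$ may use bin $(k,i)$ if $n\in\Mc_k$ and $\ell_i\le\lambda_n$. By the supply--demand theorem \cite{gale}, all the mass can be placed if the mass of every set $\Fc$ of files is at most the total capacity of the bins usable by some file in $\Fc$.

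Given $\Fc$, let $i(k)$ be the least $i\ge0$ with $\Fc\cap\Mc_k\subseteq\Pc_i$. The usable bins of node $k$ are those with $i\le i(k)$. Their total capacity is
\[
h_k(\Pc_{i(k)})\ge h_k(\Fc\cap\Mc_k)=h_k(\Fc).
\]
So the required condition follows from (\ref{eq:hall}).

If $\lambda_n>0$, let $o_{k,n}$ be the fraction of the mass of file $n$ placed in bins of node $k$. If $\lambda_n=0$, put $o_{k,n}=1$ for one node $k$ that stores file $n$. Files in $\Pc_i$ use only bins with index at most $i$, and hence $\sum_{n\in\Pc_i}o_{k,n}\lambda_n\le h_k(\Pc_i)$.
\end{IEEEproof}

\subsection{Proof of Part (a)}

For each pair $b=(j,n)\in[K]\times[N]$, set $\pi_b=o_{j,n}/N$, $j_b=j$ and $\lambda_b=\lambda_n$. Give $(U_b,w)$ the distribution of $(U_n,w_n)$. By Lemma~\ref{lem:owner} with $\Pc=[N]$, the right side of (\ref{eq:oL}) is at most $L_k+\epsilon$. The right side of (\ref{eq:oa}) is $\frac1N\sum_nz_n$, where
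\[
z_n=o_{k,n}+(1-o_{k,n})\frac{d_{k,n}}{\beta_k+\lambda_n}\le1 .
\]
If $\beta_k=0$, then $\sum_nz_n=\sum_no_{k,n}\le|\Mc_k|$. Suppose that $\beta_k>0$, and let
\[
a_n=\begin{cases}d_{k,n},&n\notin\Mc_k,\\-(1-o_{k,n})\lambda_n,&n\in\Mc_k.\end{cases}
\]
Lemmas~\ref{lem:balance} and~\ref{lem:owner} give $\sum_{n\in\Pc_i}a_n\le N\delta$ for all $i$. For $n\notin\Mc_k$ we have $o_{k,n}=0$, so $z_n=a_n/(\beta_k+\lambda_n)$. For $n\in\Mc_k$, the bound $d_{k,n}\le\beta_k$ gives $z_n\le1+a_n/(\beta_k+\lambda_n)$. Applying (\ref{eq:abel}) with $\phi(\lambda)=1/(\beta_k+\lambda)$, we find
\[
\frac1N\sum_nz_n\le\frac{|\Mc_k|}{N}+\frac{\delta}{\beta_k}\le\alpha_k+\epsilon+\frac{\delta}{\beta_k}.
\]
As $\epsilon\to0$, also $\delta\to0$. Thus $(\av,\Lv)$ is a limit of pairs that have certificates.

\subsection{Proof of Part (b)}

First let $(\av,\Lv)$ have a certificate. Use its $\pi_b$, $j_b$ and $U_b$ in the two-layer scheme, with
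\[
p_{k,b}=\frac{H(y_k|U_b)}{\beta_k+\lambda_b}\quad(k\ne j_b),\qquad\theta_b=\lambda_b+\min\{\lambda_b,\beta_{\max}\}.
\]
Condition (\ref{eq:design}) is immediate if $k=j_b$ or $H(y_k|U_b)=0$. Otherwise,
\[
\frac{1-p_{k,b}}{p_{k,b}}\,H(y_k|U_b)=\beta_k+\lambda_b-H(y_k|U_b)=\lambda_b+I(U_b;y_k)\le\theta_b,
\]
because $I(U_b;y_k)$ is at most both $I(U_b;w)$ and $\beta_k$. By (\ref{eq:oa}), the storage in (\ref{eq:ach}) is at most $\alpha_k$. Moreover,
\[
I(U_b;w)+\theta_b\le\min\{3\lambda_b,\ 2\lambda_b+\beta_{\max}\}.
\]
Together with (\ref{eq:oL}), this gives (\ref{eq:three}).

A general point of $\Ro$ is a limit of pairs with certificates. The corresponding vectors $\Lv'$ are bounded, and the limit of a convergent subsequence has the required properties.

\section{Proofs of Theorem \ref{th:add} and Corollary \ref{cor:r}}
\label{app:add}

For each $j$ with $o_j>0$, take one batch of weight $o_j$ with owner $j$ and a constant auxiliary variable. Put $\theta_j=L_j/o_j$, and $p_{k,j}=\beta_k/(\beta_k+\theta_j)$ for $k\ne j$. Then (\ref{eq:design}) holds, and Theorem~\ref{th:ach} shows that $(\hat{\av}(\ov,\Lv),\Lv)$ is feasible.

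For the converse, first let $(\av,\Lv)$ have a certificate. Define
\[
o_j=\sum_{b:\,j_b=j}\pi_b,\qquad e_k=\sum_b\pi_b\frac{I(U_b;y_k)}{\beta_k+\lambda_b}.
\]
By (\ref{eq:s}) and $I(U_b;w)\le\lambda_b$, we have $\sum_ke_k\le s$. Substitute $H(y_k|U_b)=\beta_k-I(U_b;y_k)$ into (\ref{eq:oa}). This gives
\[
\alpha_k+e_k\ge o_k+\sum_{j\ne k}\ \sum_{b:\,j_b=j}\pi_b\frac{\beta_k}{\beta_k+\lambda_b}\ge\hat\alpha_k(\ov,\Lv).
\]
The last step uses (\ref{eq:oL}) and Jensen's inequality for the convex nonincreasing function $\lambda\mapsto\beta_k/(\beta_k+\lambda)$. Hence (\ref{eq:add}) holds.

The $j$-th fraction in (\ref{eq:ahat}) lies between $0$ and $o_j$, so $\hat\alpha_k$ is continuous in $(\ov,\Lv)$, also where a denominator vanishes. The probability vectors form a compact set. Thus (\ref{eq:add}) extends to all of $\Ro$, which contains $\Rs$.

For the corollary, the choice $o_j=L_j/L$ gives $\hat\alpha_k\le o_k+\beta_k/(\beta_k+L)$, and summing over $k$ proves the upper bound. For any $\ov$, the Cauchy--Schwarz inequality gives
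\[
\hat\alpha_k(\ov,\Lv)\ge\sum_{j=1}^K\frac{o_j^2\beta_k}{o_j\beta_k+L_j}\ge\frac{\beta_k}{\beta_k+L}.
\]
The lower bound now follows from (\ref{eq:add}).

\section{Proof of Theorem \ref{th:sum}}
\label{app:sum}

Let $U$ and $x$ satisfy (\ref{eq:gamma}). Give each node $j$ one batch of weight $\alpha_j/r$, with auxiliary variable $U$ and
\[
\theta_j=\frac{2rx}{r-1},\qquad p_{k,j}=\frac{(r-1)\alpha_k}{r-\alpha_k}\quad(k\ne j).
\]
Since $1-p_{k,j}=r(1-\alpha_k)/(r-\alpha_k)$, condition (\ref{eq:design}) follows from (\ref{eq:gamma}). Node $k$ stores the fraction $\frac{\alpha_k}{r}+\frac{(r-1)\alpha_k}{r}=\alpha_k$ of the files. The total load is at most $x+\frac{2rx}{r-1}=(3+\frac2{r-1})x$. The file mapping depends only on $\av$ and $N$. This proves the upper bound.

For the lower bound, fix $x>L^*(\av)$. For every small $\epsilon$ there is a scheme with $|\Mc_k|\le(\alpha_k+\epsilon)N$, error probability at most $\epsilon$, and $H(X)\le Nx$. We use only the first subsection of Appendix~\ref{app:main}, so $X$ may be any function of the files.

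By (\ref{eq:sub}), $\sum_n\lambda_n\le Nx$. Put $\phi_n=1/(x+\lambda_n)$ and $G=\sum_n\phi_n$. Jensen's inequality gives $G\ge N/(2x)$. Draw $J\in[N]$ with probabilities $\phi_n/G$, independently of everything else, and let $U=(J,U_J)$ and $w=w_J$. Then $w$ has the distribution of a file and is independent of $J$. Therefore
\[
I(U;w)=\frac1G\sum_n\phi_n\lambda_n=\frac NG-x\le x .
\]

Drop the mutual information from (\ref{eq:balance}) and apply (\ref{eq:abel}) with $\phi(\lambda)=1/(x+\lambda)$. This gives
\[
\sum_{n\notin\Mc_k}\phi_nd_{k,n}\le\sum_{n\in\Mc_k}\phi_n\lambda_n+\frac{N\delta}{x}.
\]
For $n\in\Mc_k$ we use $\phi_n(d_{k,n}+\lambda_n)\le\phi_n(\beta_k+\lambda_n)\le\max\{1,\beta_k/x\}$. It follows that
\begin{equation}\label{eq:res}
H(y_k|U)=\frac1G\sum_n\phi_nd_{k,n}\le2(\alpha_k+\epsilon)\max\{x,\beta_k\}+2\delta .
\end{equation}
Also $d_{k,n}\ge\beta_k-\lambda_n$, so (\ref{eq:balance}) with $\Pc=[N]$ gives $(1-\alpha_k-\epsilon)\beta_k\le x+\delta$.

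Now let $\epsilon\to0$. The last inequality gives $(1-\alpha_k)\max\{x,\beta_k\}\le x$. By the support lemma, the set of vectors $(I(U;w),H(y_1|U),\ldots,H(y_K|U))$ is compact. So there is one $U$ with $I(U;w)\le x$ that satisfies (\ref{eq:res}) with $\epsilon=\delta=0$ for all $k$. Multiplying by $1-\alpha_k$ yields (\ref{eq:gamma}). Hence $\Gamma(\av)\le x$ for every $x>L^*(\av)$.

\section{Proof of Corollary \ref{cor:sum}}
\label{app:cor}

Write $B=\sum_k\beta_k$ and $\beta=\beta_{\max}$. Taking $U=y_k$ in (\ref{eq:s}), for a node with $\beta_k>0$, shows that $s\ge1$. By Theorem~\ref{th:main}(a) and continuity, it suffices to treat a pair that has a certificate. By (\ref{eq:s}),
\[
\sum_{k\ne j_b}H(y_k|U_b)\ge B-\beta-s\lambda_b .
\]
Enlarge each denominator in (\ref{eq:oa}) to $\beta+\lambda_b$ and sum over $k$. Jensen's inequality and (\ref{eq:oL}) give
\[
r\ge1+\sum_b\pi_b\frac{B-\beta-s\lambda_b}{\beta+\lambda_b}
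=1-s+\sum_b\pi_b\frac{B+(s-1)\beta}{\beta+\lambda_b}
\ge1-s+\frac{B+(s-1)\beta}{\beta+L}.
\]
Rearranging yields (\ref{eq:li}).

\begin{thebibliography}{99}

\bibitem{li} S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, 2018.

\bibitem{woolsey} N.~Woolsey, R.-R. Chen, and M.~Ji, ``A combinatorial design for cascaded coded distributed computing on general networks,'' arXiv:2008.00581, 2020.

\bibitem{cheng} M.~Cheng, Y.~Wu, X.~Li, and D.~Wu, ``Asymptotically optimal coded distributed computing via combinatorial designs,'' arXiv:2302.05826, 2023.

\bibitem{zhang} M.~Zhang, Y.~Wu, M.~Cheng, and D.~Wu, ``Order optimal cascaded coded distributed computing with low complexity and improved flexibility,'' arXiv:2307.14927, 2023.

\bibitem{kiamari} M.~Kiamari, C.~Wang, and A.~S. Avestimehr, ``On heterogeneous coded distributed computing,'' arXiv:1709.00196, 2017.

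\bibitem{shakya} N.~Shakya, F.~Li, and J.~Chen, ``On distributed computing with heterogeneous communication constraints,'' in \emph{Proc. Asilomar Conf. Signals, Syst., Comput.}, 2018.

\bibitem{xu} F.~Xu and M.~Tao, ``Heterogeneous coded distributed computing: Joint design of file allocation and function assignment,'' arXiv:1908.06715, 2019.

\bibitem{wangwu} Y.~Wang and Y.~Wu, ``Coded distributed computing with pre-set assignments of data and output functions,'' arXiv:2201.06300, 2022.

\bibitem{horii} S.~Horii, ``Improved computation-communication trade-off for coded distributed computing using linear dependence of intermediate values,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020.

\bibitem{sun} H.~Sun and S.~A. Jafar, ``On the capacity of computation broadcast,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6, 2020.

\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, 2015.

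\bibitem{wang} S.~Wang, W.~Li, X.~Tian, and H.~Liu, ``Coded caching with heterogenous cache sizes,'' arXiv:1504.01123, 2015.

\bibitem{gw} R.~M. Gray and A.~D. Wyner, ``Source coding for a simple network,'' \emph{Bell Syst. Tech. J.}, vol.~53, no.~9, 1974.

\bibitem{wlg} C.-Y. Wang, S.~H. Lim, and M.~Gastpar, ``Information-theoretic caching: Sequential coding for computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, 2016.

\bibitem{hassanzadeh} P.~Hassanzadeh, A.~M. Tulino, J.~Llorca, and E.~Erkip, ``Rate-memory trade-off for caching and delivery of correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020.

\bibitem{bkl} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' arXiv:1108.2489, 2011.

\bibitem{fujishige} S.~Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol.~5, no.~2, 1980.

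\bibitem{egk} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{gale} D.~Gale, ``A theorem on flows in networks,'' \emph{Pacific J. Math.}, vol.~7, no.~2, 1957.

\end{thebibliography}

\end{document}
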